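# Spurious Local Minima for Networks without Hidden Layers: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sontag and Sussmann that, for a certain set of 125 binary training instances, the squared error of a single tanh neuron has a nonglobal local minimum. The proof completes a square and compares function values on a box. It uses no derivatives and no machine computation. We also correct a sign in the printed list of instances, and we show that six binary instances already suffice for the same network.

## 1. Introduction

Gradient descent on the squared error can stop at the wrong weights even when the network is a single neuron. Early examples, such as those of Brady, Raghavan, and Slawny [2], had real-valued inputs. Sontag and Sussmann [3] produced one in which all inputs and desired outputs are binary. It has 125 instances, and they left open whether far fewer would do. Later, Auer, Herbster, and Warmuth [1] showed, again with real-valued data, that the number of local minima can grow exponentially with the dimension.

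The only earlier proof we know for the binary example is the original one. It passes to a rational function, bounds a Hessian from below and a gradient from above on a ball, and ends with a numerical evaluation of these bounds. Our purpose is to replace all of this by one elementary estimate.

To fix notation, let $\theta(u)=\tanh u$. For training instances $(a^j,b^j)$, $j=1,\ldots,m$, with inputs $a^j\in\{1,-1\}^n$ and desired outputs $b^j\in\{1,-1\}$, the error at the weight vector $x\in\mathbb{R}^n$ is

$$E(x)=\sum_{j=1}^m\Big(\theta(\langle a^j,x\rangle)-b^j\Big)^2. \tag{1.1}$$

In particular, $E(0)=m$.

**Remark 1.1.** Replacing an instance $(a,b)$ by $(-a,-b)$ does not affect $E$. So, as noted in [3], every input may be given first coordinate 1, and $x_1$ then acts as a threshold. The examples below have $n=5$, which amounts to four weights and a threshold.

The example and the idea behind it are due to Sontag and Sussmann. Eighty of the instances create a well. Near its bottom the other 45 are so badly misclassified that their error is almost constant, so they lift the well above $E(0)$ without destroying it. The device of trapping a minimum in a compact set is standard, and occurs in both [3] and [1]. What we add is the choice of coordinates: as a function of the neuron's *outputs*, the well is exactly a sum of squares plus a constant. The height of its walls can then be read off, with no need to estimate curvature.

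Section 3 contains the whole proof. The six-instance example in Section 4 and the discussion of the sign in Appendix A are not needed for it.

## 2. The example

Let $n=5$, $\mathbf{1}=(1,1,1,1,1)$, and

$$\begin{aligned}
\mathbf{v}_1&=(1,1,1,-1,-1),\\
\mathbf{v}_2&=(1,1,-1,1,-1),\\
\mathbf{v}_3&=(1,-1,1,-1,1),\\
\mathbf{v}_4&=(-1,1,1,-1,1),\\
\mathbf{v}_5&=(-1,1,1,1,-1).
\end{aligned}$$

The 125 inputs consist of 15 copies of each $\mathbf{v}_j$, one copy of each $-\mathbf{v}_j$, and 45 copies of $-\mathbf{1}$. Every desired output is 1.

**Theorem 1** (Sontag and Sussmann [3]). *For this training set, $E$ has a local minimum that is not global.*

**Remark 2.1.** The list in Section 2 of [3] shows $\mathbf{1}$ where we have $-\mathbf{1}$. This is a misprint. The term analyzed in that paper, namely its Formula (3.13) with $\hat a=\mathbf{1}$, $\hat p=0$, $\hat q=45$, comes from 45 copies of $-\mathbf{1}$. Thus our $E$ is exactly the function treated in the proof in [3]. The correction is necessary: Appendix A shows that with the printed sign the only local minimum is the global one.

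## 3. Proof of Theorem 1

If $e_1,\ldots,e_5$ is the standard basis, then

$$\mathbf{v}_2+\mathbf{v}_3=2e_1,\qquad \mathbf{v}_2+\mathbf{v}_4=2e_2,\qquad \mathbf{v}_3+\mathbf{v}_5=2e_3 .$$

So the span of the $\mathbf{v}_j$ contains $e_1,e_2,e_3$ and, in view of $\mathbf{v}_1$ and $\mathbf{v}_2$, also $e_4\pm e_5$. Hence the $\mathbf{v}_j$ form a basis. Adding the three identities and subtracting $\mathbf{v}_1$ gives

$$\mathbf{1}=-\mathbf{v}_1+2\mathbf{v}_2+2\mathbf{v}_3+\mathbf{v}_4+\mathbf{v}_5. \tag{3.1}$$

Put $u_j=\langle\mathbf{v}_j,x\rangle$, $z_j=\theta(u_j)$, and $s=\langle\mathbf{1},x\rangle$. The map $x\mapsto z$ is a homeomorphism of $\mathbb{R}^5$ onto $(-1,1)^5$. Since $15(z_j-1)^2+(z_j+1)^2=16(z_j-\frac78)^2+\frac{15}{4}$, we have

$$E=\frac{75}{4}+Q+R,\qquad Q=16\sum_{j=1}^5\Big(z_j-\frac78\Big)^2,\qquad R=45\big(1+\theta(s)\big)^2=\frac{180}{(1+e^{-2s})^2}. \tag{3.2}$$

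Let $K$ be the compact set of those $x$ for which $|z_j-\frac78|\le\frac{3}{40}$, that is, $0.8\le z_j\le 0.95$, for all $j$. On $K$, each $e^{2u_j}=(1+z_j)/(1-z_j)$ lies between 9 and 39, so (3.1) gives

$$e^{-2s}\le\frac{39}{9^6}<10^{-4}. \tag{3.3}$$

Since $(1+r)^{-2}\ge 1-2r$ for $r\ge0$, it follows that

$$180-0.036<R<180\quad\text{on }K. \tag{3.4}$$

Let $x^*$ minimize $E$ on $K$, and let $\bar x\in K$ be the point where all $z_j=\frac78$. From $E(x^*)\le E(\bar x)$ and $Q(\bar x)=0$ we get

$$Q(x^*)\le R(\bar x)-R(x^*)<0.036 .$$

On the boundary of $K$, however, $Q\ge16(\frac{3}{40})^2=0.09$. Therefore $x^*$ is interior to $K$, and so it is a local minimum of $E$. It is not a global one, because $E(x^*)>179>125=E(0)$. ∎

**Remark 3.1.** The stability under perturbation pointed out in [3] follows at once. On the boundary of $K$ we have $E>E(\bar x)+0.054$. Hence any continuous function within $0.02$ of $E$ on $K\cup\{0\}$ also has a nonglobal local minimum in $K$. This covers, for instance, desired outputs slightly smaller than 1.

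## 4. A smaller example

If the training set may be chosen freely, the spurious minimum can be placed at the origin. This answers the question of size raised in [3]. We have not seen the following example elsewhere, and we do not claim that it is the smallest possible.

Let $\mathbf{w}_1,\ldots,\mathbf{w}_5$ be the five cyclic shifts of $(1,1,1,-1,-1)$, and let $\mathbf{w}_6=-\mathbf{1}$. Use each of these inputs once, with desired output 1.

**Theorem 2.** *For these six instances, the origin is a local minimum of $E$ that is not global.*

*Proof.* Since $(\theta(y)-1)^2=1-2y+y^2+O(y^3)$, we have $(\theta(y)-1)^2\ge1-2y$ for all small $|y|$. The six inputs add up to zero, so for $x$ near the origin

$$E(x)\ge\sum_{j=1}^6\big(1-2\langle\mathbf{w}_j,x\rangle\big)=6=E(0).$$

But $E(t\mathbf{1})=5(1-\theta(t))^2+(1+\theta(5t))^2$ tends to 4 as $t\to+\infty$. ∎

## Appendix A. The sign of the last input

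We justify the last claim of Remark 2.1, keeping the notation of Section 3. With $\mathbf{1}$ in place of $-\mathbf{1}$, the error becomes

$$E_+=\frac{75}{4}+Q+R_+,\qquad R_+=45\big(1-\theta(s)\big)^2=\frac{180}{(1+e^{2s})^2}. \tag{A.1}$$

We use the linear coordinates $u_j$. By (3.1), $s=\sum_j c_ju_j$ with $c=(-1,2,2,1,1)$. At $\bar x$, every $u_j$ equals $\bar u=\frac12\log15$, and $s=5\bar u$. Let $L\subset K$ be the compact convex set on which $|z_j-\frac78|\le\frac1{40}$ for all $j$.

*A global minimum exists.* Outside $L$ we have $Q>0.01>R_+(\bar x)$, and so $E_+>E_+(\bar x)$. Thus a minimizer of $E_+$ on $L$ is a global minimizer.

*Every critical point lies in $L$.* At a critical point,

$$32\Big(z_j-\frac78\Big)=\lambda c_j\cosh^2u_j,\qquad\text{where}\quad 0<\lambda=\frac{720\,e^{2s}}{(1+e^{2s})^3}<720\,e^{-4s}. \tag{A.2}$$

So $u_j-\bar u$ has the sign of $c_j$, and therefore

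$$s-5\bar u=\sum_j|c_j|\,|u_j-\bar u| .$$

This implies $s\ge5\bar u$ and $|u_j|\le s$, whence $\cosh^2u_j\le e^{2s}$. Now (A.2) gives

$$\Big|z_j-\frac78\Big|\le45\,e^{-2s}\le\frac{45}{15^5}<\frac1{40}.$$

*The function $E_+$ is strictly convex on $L$.* The second derivative of $16(z_j-\frac78)^2$ with respect to $u_j$ is

$$32(1-z_j^2)\Big[1-z_j^2-2z_j\Big(z_j-\frac78\Big)\Big],$$

and on $L$ the bracket is at least $0.19-0.05>0$. Hence $Q$ is strictly convex there. Also, $s>0$ on $L$ by (3.3). For $s>0$ the function $1-\theta(s)$ is positive and convex, so $R_+$ is convex on $L$.

Consequently, the global minimum is the only critical point of $E_+$. ∎
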